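# A Classification of the Square Loss Games with Quadratic Value

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction with squared Mahalanobis loss, a known horizon $T$ and the best constant comparator, when predictions and outcomes range over a convex body. Koolen, Malek and Bartlett showed that every sub-game has a quadratic value on the ball and, for suitable loss matrices, on the simplex. They asked which sets behave this way. We show that the value is quadratic at all horizons if and only if the body satisfies two geometric conditions relative to an ellipsoid, and we solve all such games in closed form. In every other game, each strategy that is affine in the sum of the outcomes concedes $\Omega(\ln T)$ more than the value of some sub-game. Simplices and ellipsoids are the only bodies that qualify for a set of loss matrices of positive measure. For an arbitrary body of radius $R$, we give a minimax strategy that is within $R^2/2$ of optimal in every sub-game, whatever the dimension and horizon. Computing sub-game values to exponential precision is #P-hard already on the simplex, when the dimension and loss matrix are part of the input.

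## 1 Introduction

Backward induction solves any finite regret game in principle. It gives a usable algorithm only if the functions it produces have short descriptions, and few games are known where they do. Koolen, Malek and Bartlett [KMB14] found two, the Brier game and the ball game, in which all these functions are quadratic. Their two proofs appear unrelated, and they left open the characterization of the sets on which this happens. This paper gives that characterization.

The game is shown in Figure 1. It is specified by a convex body $\mathcal X\subset\mathbb R^K$ (compact, convex, with nonempty interior) and a matrix $W\succ0$, which defines $\|x\|_W^2=x^\top W^{-1}x$. A lower-dimensional set, such as the probability simplex, is regarded as a body in its affine hull. The minimax regret is

$$V:=\min_{a_1}\max_{x_1}\cdots\min_{a_T}\max_{x_T}\ \sum_{t=1}^T\|a_t-x_t\|_W^2-\min_{a\in\mathcal X}\sum_{t=1}^T\|a-x_t\|_W^2 .$$

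We omit the factor $\frac12$ used in [KMB14].

> Both players know $T$, $W$ and $\mathcal X$. In round $t=1,\dots,T$:
> - the Learner announces $a_t\in\mathcal X$;
> - the Adversary replies with $x_t\in\mathcal X$;
> - the Learner pays $\|a_t-x_t\|_W^2$.
>
> **Figure 1:** Protocol

Measure lengths and gradients with $\|\cdot\|_W$. We call the game *aligned* if some ellipsoid has the following two properties. Every slice of $\mathcal X$ parallel to the span of the ellipsoid's longest axes has its extreme points on the ellipsoid's surface. The gradient flow of the ellipsoid's quadratic form, run towards the center, never leaves $\mathcal X$. Our results are as follows.

1. **Classification** (Theorems 4.4 and 6.2). The sub-game values are quadratic at all horizons exactly when the game is aligned. Given the ellipsoid, an aligned game is played optimally in $O(K^2)$ time per round. Allowing polynomials of higher degree adds no games.
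2. **A gap** (Theorem 6.3). In a fixed game that is not aligned, the value function of some round is $\Omega(\ln T)$ away from every quadratic. Every strategy affine in the sum of the outcomes is $\Omega(\ln T)$ from optimal in some sub-game. This is the order of $V$ itself.
3. **Rigidity** (Theorem 7.2). A body is aligned for a set of matrices $W$ of positive measure exactly when it is a simplex or an ellipsoid.
4. **All other games** (Theorems 5.3 and 5.4). Let $R$ be the radius of the smallest ball containing $\mathcal X$. One convex program and one projection per round give a minimax strategy that is within $R^2/2$ of optimal after every history. Exponential precision in the value is #P-hard, even for the Brier game with $K$ and $W$ as input.

## 2 Outline

Unless $W$ is mentioned, we use coordinates in which $\|\cdot\|_W$ is the Euclidean norm $\|\cdot\|$. The regret is translation invariant, so we may also move the origin.

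After $n$ rounds, write $s=\sum_{t\le n}x_t$, $u=s/n$ and $\sigma^2=\sum_{t\le n}\|x_t\|^2$. We add a time index to $s$ and $u$ when needed. The best constant prediction so far is $u$, with loss $L_n=\sigma^2-n\|u\|^2$ (and $L_0=0$). The *value-to-go* is the minimax value of the Learner's remaining loss minus $L_T$. It equals $U_n(s)-\sigma^2$, where

$$U_T(s)=\frac{\|s\|^2}{T},\qquad U_n(s)=\min_{a\in\mathcal X}\max_{x\in\mathcal X}\ \|a\|^2-2a^\top x+U_{n+1}(s+x).\tag{1}$$

The reachable states are $s\in n\mathcal X$. We ask when $U_n$ is *quadratic* there, meaning a polynomial of degree at most two.

The *future regret* after round $n$ is $\sum_{t>n}\|a_t-x_t\|^2-(L_T-L_n)$. Its minimax value is

$$D_n(u):=U_n(nu)-n\|u\|^2 .$$

A strategy is *sub-game perfect* if its worst-case future regret is $D_n(u)$ after every history. A minimax strategy needs this only for $n=0$, so it may fail to profit from the Adversary's mistakes.

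We use the coefficients of [TW00] and two of their tail sums:

$$\alpha_T=\frac1T,\qquad \alpha_n=\alpha_{n+1}+\alpha_{n+1}^2,\qquad \Lambda_n=\sum_{t>n}\alpha_t,\qquad \Lambda_n'=\sum_{t>n}\frac{\alpha_t}{1+\alpha_t}.$$

Since $1/\alpha_n=1/\alpha_{n+1}-1/(1+\alpha_{n+1})$, we have

$$\frac1{\alpha_n}=T-\sum_{t>n}\frac1{1+\alpha_t}=n+\Lambda_n',\qquad\text{so that}\qquad n\alpha_n\le1 .\tag{2}$$

The analysis rests on one function, the largest variance that the Adversary can produce with a given mean. Section 3 shows that the last round is governed by a Moreau envelope of this function. Section 4 solves the aligned games. Section 5 shows that, on any body, the same envelopes describe every round up to an additive constant. Section 6 determines when the envelopes are polynomials, and Section 7 varies $W$.

### 2.1 Related work

Takimoto and Warmuth [TW00] solved the game on the Euclidean ball; see also [AABR09] for the Adversary's side. In [KMB14] this was extended to ellipsoids, and to simplices under an alignment condition that ours generalizes. For a general compact set it is known that $V=R^2\Lambda_0$, attained by the strategy for the smallest enclosing ball [Bar17, Mal17]. That result concerns the empty history and does not give the values of sub-games. Later exact solutions change the comparator, to linear predictors [BKM+15, MB18] or smooth sequences [KMBA15]. We know of no earlier characterization of the bodies with a quadratic value.

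Several tools are borrowed. The largest variance at a given mean is studied in [LM22]. The envelopes are Moreau's [Mor65], and the link between invariance under a flow and under its resolvents is classical [Bre73]. Our strategy for general bodies is a relaxation in the sense of [RSS12], and the matching Adversary is an urn in the style of [BM73]. The polynomial inversion in Lemma 6.1 is familiar from work on the Jacobian conjecture [Zha05].

## 3 The Last Round

We use Sion's theorem [Sio58] in the following form. Minimum and maximum over convex sets may be exchanged if one set is compact and the objective is convex and lower semicontinuous in the minimized variable, and concave and upper semicontinuous in the other. Throughout, $\mu$ denotes a probability distribution on $\mathcal X$.

**Lemma 3.1.** *Each $U_n$ is convex on $\mathbb R^K$. For $n<T$,*

$$U_n(s)=\max_\mu\ \mathbb E_\mu U_{n+1}(s+x)-\|\mathbb E_\mu x\|^2 .\tag{3}$$

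*The minimizer in (1) is unique and is the mean of every maximizer in (3).*

*Proof.* Suppose $U_{n+1}$ is convex, hence continuous. Replace $x$ in (1) by a distribution $\mu$ and apply Sion's theorem. The unique best response to $\mu$ is its mean, which gives (3) and the claim about the minimizer. A maximum of convex functions is convex. ∎

For $m\in\mathcal X$ and $c\in\mathbb R^K$, define

$$v(m):=\max\{\mathbb E_\mu\|x-m\|^2:\mathbb E_\mu x=m\},\qquad \rho(c):=\max_{x\in\mathcal X}\|x-c\| .$$

The function $v(m)+\|m\|^2$ is the largest second moment at mean $m$. It is concave because distributions can be mixed, and upper semicontinuous by weak compactness. The same then holds for $v$. The bias–variance decomposition and Sion's theorem give

$$\rho(c)^2=\max_{m\in\mathcal X}\big(v(m)+\|m-c\|^2\big),\qquad \max_m v(m)=\min_c\rho(c)^2=R^2 .\tag{4}$$

For $\varepsilon>0$, define the envelope

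$$v_\varepsilon(u):=\max_{m\in\mathcal X}\ v(m)-\frac{\|m-u\|^2}{\varepsilon},$$

and let $m_\varepsilon(u)$ be the unique maximizer. Set $v=-\infty$ outside $\mathcal X$. By [Mor65], $m=m_\varepsilon(u)$ if and only if $2(m-u)/\varepsilon$ is a supergradient of $v$ at $m$. Moreover, $v_\varepsilon$ is continuously differentiable, with

$$\nabla v_\varepsilon(u)=2\big(m_\varepsilon(u)-u\big)/\varepsilon .\tag{5}$$

**Lemma 3.2.** *Let $u\in\mathcal X$.*

1. *We have $\|m_\varepsilon(u)-u\|\le R\sqrt\varepsilon$, and $v_\varepsilon(u)\to v(u)$ as $\varepsilon\to0$.*
2. *If $\varepsilon\le\varepsilon'$, then $0\le v_{\varepsilon'}(u)-v_\varepsilon(u)\le(1-\varepsilon/\varepsilon')R^2$.*
3. *If $n=T-1\ge1$, then $D_n(u)=v_{1/n}(u)/T$, and the optimal last prediction is $m_{1/n}(u)$.*

*Proof.* The bound in part 1 follows from $v_\varepsilon(u)\ge v(u)\ge0$ and $v\le R^2$. The limit follows from $v(u)\le v_\varepsilon(u)\le v(m_\varepsilon(u))$ and upper semicontinuity.

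For part 2, monotonicity is clear. Put $\theta=\varepsilon/\varepsilon'$ and try $m=u+\theta(m_{\varepsilon'}(u)-u)$. Since $v$ is concave and nonnegative on $\mathcal X$, this gives $v_\varepsilon(u)\ge\theta v_{\varepsilon'}(u)$. Now use $v_{\varepsilon'}\le R^2$.

For part 3, the largest value of the objective in (3) at mean $m$ is

$$\frac{\|nu+m\|^2+v(m)}{n+1}-\|m\|^2=n\|u\|^2+\frac{v(m)-n\|m-u\|^2}{T}.\qquad∎$$

## 4 Aligned Games

Write an ellipsoid as $\{p\ge0\}$, where

$$p(x)=r^2-(x-c)^\top N(x-c)$$

and $N$ is symmetric with smallest eigenvalue $1$. Its longest axes span $\mathcal F=\ker(N-I)$. A *slice* is a set $\mathcal X\cap(m+\mathcal F)$ with $m\in\mathcal X$.

**Definition 4.1.** The game is *aligned* if there is such a $p$ with the following properties.

- **(A1)** $p$ vanishes at every extreme point of every slice.
- **(A2)** $c+e^{-\tau N}(x-c)\in\mathcal X$ for all $x\in\mathcal X$ and $\tau\ge0$.

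The next two lemmas explain the conditions. The first makes each step of the induction a quadratic problem. The second keeps the solution of that problem feasible.

**Lemma 4.2.** *The function $v$ is quadratic on $\mathcal X$ if and only if (A1) holds for some $p$. In that case $v=p$, and every distribution on the extreme points of a slice has the largest possible variance for its mean.*

*Proof.* Assume (A1). An extreme point of $\mathcal X$ is extreme in its slice, so $p\ge0$ on $\mathcal X$ by concavity. The function $\psi(x)=p(x)+\|x\|^2$ is concave, and it is affine on each slice. For $\mu$ with mean $m$,

$$\mathbb E_\mu\|x\|^2\le\mathbb E_\mu\psi(x)\le\psi(m).$$

Both inequalities are tight if $\mu$ is supported on the extreme points of the slice through $m$. Such a $\mu$ exists, so $v=p$.

Conversely, let $v$ be quadratic. Since $\psi=v+\|\cdot\|^2$ is concave, we may write $v(x)=r^2-(x-c)^\top N(x-c)$ with $N\succeq I$. If $\mu$ attains $v(m)$, then

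$$\psi(m)=\mathbb E_\mu\|x\|^2\le\mathbb E_\mu\psi(x)=\psi(m)-\mathbb E_\mu(x-m)^\top(N-I)(x-m).$$

Hence $\mu$ is supported on $m+\ker(N-I)$. This kernel is nonzero because $v$ is positive in the interior of $\mathcal X$. If $m$ is extreme in its slice, then $\mu$ is the point mass at $m$, and $v(m)=0$. ∎

Define the commuting matrices

$$J_t:=(I+\alpha_tN)^{-1},\qquad A_n:=\Big(TI-\sum_{t>n}J_t\Big)^{-1}.$$

By (2), $0\prec A_n\preceq\alpha_nI$, and $A_n$ acts as $\alpha_nI$ on $\mathcal F$.

**Lemma 4.3.** *Assume (A2) with $c=0$. Then $J_{n+1}A_ns\in\mathcal X$ for all $0\le n<T$ and $s\in n\mathcal X$.*

*Proof.* Letting $\tau\to\infty$ shows that $0\in\mathcal X$, which settles $n=0$.

The set $\mathcal M$ of matrices that map $\mathcal X$ into itself is closed, convex and closed under products. It contains every $e^{-\tau N}$. Hence it contains

$$J_t=\int_0^\infty e^{-\tau}e^{-\tau\alpha_tN}\,d\tau,$$

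and also the average $\bar J$ of $J_{n+1},\dots,J_T$. For $n\ge1$,

$$nA_n=\sum_{k\ge0}\frac nT\Big(1-\frac nT\Big)^k\bar J^{\,k}$$

is a convex combination of powers of $\bar J$. Therefore $J_{n+1}(nA_n)\in\mathcal M$. ∎

### 4.1 Minimax Analysis of Aligned Games

**Theorem 4.4.** *Consider an aligned game, with the origin placed at $c$. For all $T$, all $n\le T$ and all $s\in n\mathcal X$,*

$$U_n(s)=s^\top A_ns+R^2\Lambda_n .$$

*For $n<T$, the sub-game perfect prediction is $a^*=J_{n+1}A_ns$. Any distribution with mean $a^*$ on the extreme points of the slice through $a^*$ is maximin.*

*Proof.* Since $c\in\mathcal X$ and $v=p$, (4) gives $r=R$. The formula holds for $n=T$. Assume it for $n+1$, and write $A=A_{n+1}$ and $\alpha=\alpha_{n+1}$. For $\mu$ with mean $m$, the objective in (3), less the constant $R^2\Lambda_{n+1}$, is

$$(s+m)^\top A(s+m)+\mathbb E_\mu(x-m)^\top A(x-m)-\|m\|^2 .$$

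The middle term is at most $\alpha v(m)=\alpha(R^2-m^\top Nm)$. By Lemma 4.2, equality holds when $\mu$ is supported on the extreme points of a slice, because $A=\alpha I$ on $\mathcal F$. It remains to maximize

$$s^\top As+\alpha R^2+2m^\top As-m^\top(I+\alpha N-A)m$$

over $m\in\mathcal X$. This function is strictly concave. Using $A_n^{-1}=A^{-1}-J_{n+1}$, its unconstrained maximizer is

$$(I+\alpha N-A)^{-1}As=J_{n+1}A_ns,$$

and its maximum is $s^\top A_ns+\alpha R^2$. The maximizer is feasible by Lemma 4.3, and Lemma 3.1 identifies it as the optimal prediction. ∎

Given $c$ and $N$, diagonalizing $N$ and tabulating the eigenvalues of all $A_n$ takes $O(K^3+TK)$ arithmetic operations. Each round then takes $O(K^2)$.

**Ellipsoids.** If $\mathcal X=\{p\ge0\}$, both conditions hold. This is the ball game, for any $W$.

**Polytopes.** If an edge is not parallel to $\mathcal F$, each of its points is extreme in its slice. The surface $\{p=0\}$ contains no segment, so (A1) forces all edges to be parallel to $\mathcal F$. Thus $N=I$. It follows that *a polytope is aligned if and only if its vertices lie on a sphere whose center is in the polytope.* For the simplex, this is the alignment condition of [KMB14]. The $\ell_1$ ball is aligned exactly when $W^{-1}$ has constant diagonal, which allows more matrices than the closing remark of [KMB14] suggests.

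**Other bodies.** Let $W$ be diagonal, with $W_{11}$ strictly smallest. Intersect the standard unit ball with the constraint $\sum_{i\ge2}|x_i|\le b$. The slices are chords of the ball, and the flow shrinks every coordinate, so the game is aligned. Now use the constraint $|x_2-x_3|\le b$ instead, with $W_{22}\ne W_{33}$ and $b$ small. Then (A1) holds and $c\in\mathcal X$, but the flow carries $(0,\frac12,\frac12,0,\dots)$ out of $\mathcal X$. So (A2) cannot be replaced by $c\in\mathcal X$.

## 5 Arbitrary Games

We now drop alignment. Both bounds in this section come from the identity behind [TW00]: for all vectors $s$ and $x$,

$$\|\alpha_ts-x\|^2-\|x\|^2+\alpha_t\|s+x\|^2=\alpha_{t-1}\|s\|^2+\alpha_t\|x\|^2 .\tag{6}$$

The Learner will treat $\mathcal X$ as a ball, but choose the ball afresh in every round. Put $\beta_n=n-n^2\alpha_n=n\Lambda_n'/(n+\Lambda_n')$ and

$$\Phi_n(u):=\min_{c\in\mathbb R^K}\ \Lambda_n\rho(c)^2-\beta_n\|u-c\|^2 .\tag{7}$$

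For $n<T$ the objective is strongly convex, because $\rho(c)^2-\|c\|^2$ is a maximum of affine functions and $\beta_n\le\Lambda_n'<\Lambda_n$. The *recentering strategy* finds the minimizer $c$ and predicts the projection onto $\mathcal X$ of

$$c+\alpha_{n+1}(s-nc).$$

For a polytope given by $k$ vertices, (7) is a convex quadratic program with $K+1$ variables and $k$ constraints. For a general body it requires access to $\rho$.

**Lemma 5.1.** *After any history, the future regret of the recentering strategy is at most $\Phi_n(u)$.*

*Proof.* Let $c$ be the center chosen after round $n$. Projection cannot increase the loss. Applying (6) with the origin at $c$ gives

$$\|a_{n+1}-x_{n+1}\|^2-(L_{n+1}-L_n)\le\alpha_{n+1}\rho(c)^2+\beta_{n+1}\|u_{n+1}-c\|^2-\beta_n\|u_n-c\|^2 .$$

Using the same $c$ in the definition of $\Phi_{n+1}$ shows that the right side is at most $\Phi_n(u_n)-\Phi_{n+1}(u_{n+1})$. Sum over the remaining rounds and note that $\Phi_T=0$. ∎

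**Lemma 5.2.** *Fix a history of length $n<T$ and a point $m\in\mathcal X$. There is a random continuation with $\mathbb Ex_t=m$ for all $t>n$, against which every strategy has expected future regret at least*

$$\Lambda_nv(m)-\frac{n(T-n)}T\|m-u\|^2+\sum_{t>n}\|\mathbb Ea_t-m\|^2 .$$

*Proof.* Place the origin at $m$, and let $\mu$ attain $v(m)$. In round $t$, the Adversary repeats each of $x_{n+1},\dots,x_{t-1}$ with probability $\alpha_t$, and otherwise draws afresh from $\mu$. This is possible by (2). By induction, every $x_t$ with $t>n$ has law $\mu$.

Write $s_t'=\sum_{n<j\le t}x_j$. The conditional mean of $x_t$ is $\alpha_ts'_{t-1}$, so

$$\mathbb E\|a_t-x_t\|^2=\mathbb E\|\alpha_ts'_{t-1}-x_t\|^2+\mathbb E\|a_t-\alpha_ts'_{t-1}\|^2\ge\mathbb E\|\alpha_ts'_{t-1}-x_t\|^2+\|\mathbb Ea_t\|^2 .$$

Summing (6) along $s'_t$, starting from $s'_n=0$, gives

$$\sum_{t>n}\big(\|\alpha_ts'_{t-1}-x_t\|^2-\|x_t\|^2\big)+\frac{\|s'_T\|^2}T=\sum_{t>n}\alpha_t\|x_t\|^2 .$$

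The right side has expectation $\Lambda_nv(m)$. Finally, since $\mathbb Es'_T=0$,

$$\mathbb E(L_T-L_n)=\mathbb E\sum_{t>n}\|x_t\|^2-\frac{\mathbb E\|s'_T\|^2}T+\frac{n(T-n)}T\|u\|^2 .$$

Combine the three displays. ∎

### 5.1 Minimax Analysis of Arbitrary Games

**Theorem 5.3.** *Let $\mathcal X$ be any convex body, let $1\le n<T$, and put $\varepsilon_n=\Lambda_n\big(\frac1n+\frac1{T-n}\big)$. For all $u\in\mathcal X$,*

$$\Lambda_nv_{\varepsilon_n}(u)\ \le\ D_n(u)\ \le\ \Phi_n(u)\ \le\ \Lambda_nv_{\varepsilon_n}(u)+R^2\frac{\Lambda_n}{1+\Lambda_n^2}.$$

*The recentering strategy is minimax. After every history, its worst-case future regret exceeds the optimum by at most $R^2/2$.*

*Proof.* The first two inequalities follow from Lemmas 5.2 and 5.1. For $n=0$, the same lemmas and (4) give $V=\Phi_0=R^2\Lambda_0$, so the strategy is minimax.

For the third inequality, drop the index $n$ from $\Lambda$, $\Lambda'$ and $\beta$. Substitute (4) into (7). The resulting objective is convex in $c$ and concave in $m$, so Sion's theorem gives

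$$\Phi_n(u)=\max_{m\in\mathcal X}\Big(\Lambda v(m)+\min_c\big(\Lambda\|m-c\|^2-\beta\|u-c\|^2\big)\Big).$$

The inner minimum is $-\frac{\Lambda\beta}{\Lambda-\beta}\|m-u\|^2$. Hence

$$\Phi_n(u)=\Lambda v_{\hat\varepsilon}(u),\qquad\hat\varepsilon=\Lambda\Big(\frac1n+\frac1{\Lambda'}-\frac1\Lambda\Big).$$

We have $\sum_{t>n}\alpha_t^2=\alpha_n-\alpha_T\le1/n$. By Cauchy–Schwarz,

$$\Lambda^2\le\Lambda'\sum_{t>n}\alpha_t(1+\alpha_t)\le\Lambda'\Big(\Lambda+\frac1n\Big).$$

Therefore $\hat\varepsilon\le(\Lambda/n)(1+\Lambda^{-2})\le\varepsilon_n(1+\Lambda^{-2})$. Lemma 3.2(2) now gives $v_{\hat\varepsilon}-v_{\varepsilon_n}\le R^2/(1+\Lambda^2)$. The last claim follows from $\Lambda/(1+\Lambda^2)\le\frac12$. ∎

The theorem covers the Brier game with any loss matrix. Removing its error term is computationally hard.

**Theorem 5.4.** *The following problem is #P-hard under polynomial-time Turing reductions. The input is a rational matrix $W\succ0$ of any size, a vertex $x_1$ of the probability simplex, and integers $T$ and $b$ in unary. The output is the value-to-go of the $T$-round Brier game after $x_1$, to within $2^{-b}$.*

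The proof is in the appendix.

## 6 The Classification

The converse of Theorem 4.4 reduces to a statement about envelopes.

**Lemma 6.1.** *Suppose that $v_\varepsilon$ is a polynomial on $\mathcal X$ for every $\varepsilon$ in some sequence decreasing to $0$. The degrees may depend on $\varepsilon$. Then the game is aligned.*

*Proof.* We first show that the polynomials are quadratic. Take $\varepsilon'<\varepsilon$ in the sequence, let $P'$ and $P$ be the corresponding polynomials, and put $\tau=(\varepsilon-\varepsilon')/2$. For $u$ in the interior of $\mathcal X$, let $m=m_\varepsilon(u)$ and $g=\nabla P(u)=2(m-u)/\varepsilon$. The point

$$u'=u+\tau g=u+(1-\varepsilon'/\varepsilon)(m-u)$$

is also interior. Moreover $2(m-u')/\varepsilon'=g$, which is a supergradient of $v$ at $m$. Thus $m_{\varepsilon'}(u')=m$ and $\nabla P'(u')=g$. We conclude that

$$(\mathrm{id}-\tau\nabla P')\circ(\mathrm{id}+\tau\nabla P)=\mathrm{id}$$

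on an open set, and hence on all of $\mathbb R^K$.

By the chain rule, $\det(I+\tau\nabla^2P(u))$ is a polynomial in $u$ with a polynomial reciprocal. It is therefore constant in $u$. For fixed $\varepsilon$ this holds for infinitely many $\tau$, so the eigenvalues of $\nabla^2P(u)$ do not depend on $u$. This matrix is symmetric, so its entries are bounded on $\mathbb R^K$. Being polynomials, they are constant. Hence $P$ is quadratic.

By Lemma 3.2(1), $v$ is a pointwise limit of quadratics on $\mathcal X$, so it is quadratic. Lemma 4.2 gives (A1) and $v=p$.

Place the origin at $c$. For small $\varepsilon$ in the sequence, Lemma 3.2(1) shows that $m_\varepsilon(u)$ is interior for all $u$ in some open ball. On that ball, the first-order condition gives $m_\varepsilon(u)=(I+\varepsilon N)^{-1}u$. By (5), $m_\varepsilon$ is affine on $\mathcal X$, so this formula holds on all of $\mathcal X$. In particular, $(I+\varepsilon N)^{-1}$ maps $\mathcal X$ into itself. For every $\tau\ge0$, so does

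$$e^{-\tau N}=\lim_{\varepsilon\to0}(I+\varepsilon N)^{-\lfloor\tau/\varepsilon\rfloor}.$$

This is (A2). ∎

**Theorem 6.2.** *For a convex body $\mathcal X$ and a matrix $W\succ0$, the following are equivalent.*

- *(a) The game is aligned.*
- *(b) For all $T$ and $n$, the function $U_n$ is quadratic on $n\mathcal X$.*
- *(c) For all $T$, the sub-game perfect prediction is affine in $s$ in every round.*
- *(d) For infinitely many $T$, the function $U_{T-1}$ is a polynomial on $(T-1)\mathcal X$.*

*Proof.* By Theorem 4.4, (a) implies (b) and (c). Clearly (b) implies (d). Lemma 3.2(3) and (5) show that (c) implies (d). Lemmas 3.2(3) and 6.1 show that (d) implies (a). ∎

Finitely many horizons would not suffice in (d). The rhombus with vertices $\pm e_1$ and $\pm\delta e_2$ is not aligned for $0<\delta<1$. Yet for $T\le1/(2\delta^2)$ we have $U_n(y,z)=\alpha_ny^2+z^2/T+\Lambda_n$ at every reachable state $(y,z)$. Indeed, against the prediction $(\alpha_{n+1}y,0)$, both $e_1$ and $-e_1$ maximize (1), and a mixture of them has that prediction as its mean.

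At long horizons, failure of alignment has a large effect.

**Theorem 6.3.** *Suppose the game is not aligned. There is a constant $\delta>0$, depending on $\mathcal X$ and $W$, such that for every sufficiently large $T$ there is a round $n$ with the following properties.*

1. *Every quadratic differs from $U_n$ by at least $\delta\ln T$ somewhere on $n\mathcal X$.*
2. *Consider any strategy with $a_t=g_t(u_{t-1})$ for $t\ge2$, where the maps $g_t:\mathcal X\to\mathcal X$ are affine and may depend on $T$. After some history of length $n$, its worst-case future regret is at least $D_n(u)+\delta\ln T$.*

*Proof.* By Lemma 6.1, there is an $\varepsilon$ for which $v_\varepsilon$ is not quadratic on $\mathcal X$. Take $n=\lceil\varepsilon^{-1}\ln T\rceil$. By (2), $\Lambda_0\le1+\ln T$ and $1/(t+\Lambda_0)\le\alpha_t\le1/t$. Hence $\Lambda_n=\ln T-O(\ln\ln T)$ and $\varepsilon_n\to\varepsilon$. Theorem 5.3 and Lemma 3.2(2) give

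$$D_n(u)/\ln T\longrightarrow v_\varepsilon(u)\quad\text{uniformly on }\mathcal X .\tag{8}$$

The quadratics form a closed subspace of the continuous functions on $\mathcal X$, so part 1 follows.

By (5), the continuous map $m_\varepsilon$ is not affine on $\mathcal X$. Choose $u^0,u^1\in\mathcal X$, with midpoint $u^2$, such that

$$4d:=\|m_\varepsilon(u^0)+m_\varepsilon(u^1)-2m_\varepsilon(u^2)\|>0 .$$

Each $g_t$ differs from $m_\varepsilon$ by at least $d$ at one of these three points. Put $\theta=d/(4R)$. For one of the points, call it $u$, this happens in at least $\lfloor\theta n\rfloor/3$ of the rounds $n<t\le n+\theta n$.

Let the history consist of $n$ copies of $u$, and apply Lemma 5.2 with $m=m_\varepsilon(u)$. Since $g_t$ is affine,

$$\mathbb Ea_t=g_t(u)+\frac{t-1-n}{t-1}\big(g_t(m)-g_t(u)\big).$$

In the selected rounds the last term has norm at most $2R\theta=d/2$, so $\|\mathbb Ea_t-m\|\ge d/2$. The expected future regret is therefore at least

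$$\big(v_\varepsilon(u)+o(1)\big)\ln T+\lfloor\theta n\rfloor d^2/12 .$$

Comparing with (8) proves part 2. ∎

## 7 The Simplex and the Ball

We now fix the body and vary $H=W^{-1}$. For a symmetric matrix $H$, let

$$\psi_H(m):=\max\{\mathbb E_\mu x^\top Hx:\mathbb E_\mu x=m\}.$$

Let $\mathcal H$ be the set of $H\succ0$ for which $\psi_H$ is quadratic on $\mathcal X$. By Lemma 4.2, these are the matrices for which (A1) holds. For each $m$, the function $H\mapsto\psi_H(m)$ is finite and convex, hence continuous. So $\mathcal H$ is relatively closed, and thus measurable.

If $\mathcal H$ has positive measure, we can differentiate in $H$.

**Lemma 7.1.** *If $\mathcal H$ has positive measure, there are an $H_0\in\mathcal H$ and a matrix $M(m)$ of quadratic polynomials such that $\mathbb E_\mu xx^\top=M(m)$ whenever $m\in\mathcal X$ and $\mu$ attains $\psi_{H_0}(m)$.*

*Proof.* Choose finitely many points $m_j\in\mathcal X$ and quadratics $q_j$ such that $q=\sum_jq(m_j)q_j$ for every quadratic $q$. Convex functions are differentiable almost everywhere. So there is a Lebesgue density point $H_0\in\mathcal H$ at which each $H\mapsto\psi_H(m_j)$ has a gradient $M_j$. Put $M=\sum_jM_jq_j$.

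For $H\in\mathcal H$ and $\mu$ as in the statement,

$$\langle H-H_0,\mathbb E_\mu xx^\top\rangle\le\psi_H(m)-\psi_{H_0}(m)=\langle H-H_0,M(m)\rangle+o(\|H-H_0\|).$$

If $\mathbb E_\mu xx^\top\ne M(m)$, then near $H_0$ the set $\mathcal H$ avoids an open cone with apex $H_0$. This is impossible at a density point. ∎

**Theorem 7.2.** *Let $\mathcal X$ be a convex body. If $\mathcal X$ is an ellipsoid, the game is aligned for every $W$. If $\mathcal X$ is a simplex, it is aligned for all $W$ in some nonempty open set. For any other body, the matrices $W$ for which it is aligned form a Lebesgue null set.*

*Proof.* Ellipsoids were treated in Section 4. For a simplex, choose $W$ to make it regular. Its circumcenter is then interior, and it stays interior under small changes of $W$.

Inversion of positive definite matrices preserves null sets. So suppose that $\mathcal H$ has positive measure. We must show that $\mathcal X$ is a simplex or an ellipsoid. Take $H_0$ from Lemma 7.1, choose coordinates with $H_0=I$, and take $p$, $N$ and $\mathcal F$ from Lemma 4.2. Let $e=\dim\mathcal F$. Place the origin in the interior of $\mathcal X$, and write points as $(y,z)\in\mathcal F\times\mathcal F^\perp$.

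For affine functions $f$ and $g$, define $[fg](m)=\mathbb E_\mu f(x)g(x)$, where $\mu$ has mean $m$ and is supported on the extreme points of the slice through $m$. By Lemmas 4.2 and 7.1, this does not depend on the choice of $\mu$, and it is quadratic in $m$. It equals $fg$ at the extreme points of slices. It is affine on each slice, because such distributions can be mixed.

*Every slice is a simplex.* On the extreme points of a slice, a product of two affine functions agrees with an affine function. By induction, so does every polynomial. Polynomials interpolate arbitrary values on finite sets, so the extreme points are affinely independent. If $e=K$, we are done.

*The case $2\le e<K$ is impossible.* Let $\lambda_0,\dots,\lambda_e$ be the barycentric coordinates of the slice $z=0$. The affine set $\{z=0,\lambda_i=0\}$ misses the interior of $\mathcal X$. By separation, $\lambda_i$ extends to an affine function that is nonnegative on $\mathcal X$.

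For $i\ne j$, the quadratic $[\lambda_i\lambda_j]$ is nonnegative on $\mathcal X$ and vanishes on the slice $z=0$. The origin is interior, so this quadratic is a positive semidefinite form whose kernel contains $\mathcal F$. Write it as $Q_{ij}(z)$. Then

$$\lambda_i\lambda_j=Q_{ij}(z)\quad\text{at every extreme point of the slice at height }z .$$

For small $z$, let $x(z)$ be an extreme point of that slice which maximizes $\lambda_0$. The maximum is concave in $z$, so $\lambda_0(x(z))\to1$ as $z\to0$. For $j\ge1$ we get

$$\lambda_j(x(z))=Q_{0j}(z)/\lambda_0(x(z))=O(\|z\|^2).$$

For distinct $i,j\ge1$ it follows that $Q_{ij}(z)=O(\|z\|^4)$, and so $Q_{ij}=0$. Any index can play the role of $0$, and there are at least three indices. Hence every $Q_{ij}$ vanishes.

Thus $\lambda_1=\dots=\lambda_e=0$ at $x(z)$. These equations determine $x(z)$ as an affine function of $z$. So the surface $\{p=0\}$ contains a segment, a contradiction.

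*If $e=1<K$, then $\mathcal X$ is an ellipsoid.* Each slice through an interior point is a chord with both ends on $\{p=0\}$. These ends are extreme in $\mathcal X$, since $\mathcal X\subseteq\{p\ge0\}$.

For any $H\in\mathcal H$, the quadratic $p_H$ from Lemma 4.2 therefore vanishes at both ends. Choose $\kappa>0$ so that $p_H-\kappa p$ has no $y^2$ term. This difference is affine on each chord and has two zeros there, so $p_H=\kappa p$. The slices for $H$ are thus parallel to $\ker(\kappa N-H)$.

Suppose that $\mathcal X\ne\{p\ge0\}$. Then $\mathcal X$ has a boundary point $x$ with $p(x)>0$. Let $w$ be the normal of a supporting hyperplane at $x$. For each $H\in\mathcal H$, (A1) shows that $x$ is not extreme in its slice. So there is a $d\ne0$ with $N^{-1}Hd=\kappa d$ and $w^\top d=0$. Consequently the $K$ row vectors

$$w^\top(N^{-1}H)^j,\qquad 0\le j<K,$$

are linearly dependent. Their determinant is a polynomial in $H$. By the Vandermonde formula, it is nonzero whenever $N^{-1}H$ has distinct eigenvalues and no eigenvector orthogonal to $w$. Such $H$ exist, so $\mathcal H$ lies in the zero set of a nonzero polynomial. This contradicts its positive measure. ∎

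## 8 Conclusion

The Brier game and the ball game are solvable for the same reason. The Adversary randomizes along the longest axes of an ellipsoid, and the Learner shrinks the empirical mean by an average of that ellipsoid's gradient flow. For the simplex the long axes span the whole space, while for a generic ball game they span a line. Other aligned bodies exist, but they are aligned only for a null set of loss matrices.

Outside the aligned class, quadratics miss the value by $\Omega(\ln T)$. The envelopes of the variance function take their place, and they describe every sub-game on every convex body to within $R^2/2$.

Two questions remain. Our classification concerns all horizons, or infinitely many, and the rhombus shows that a single horizon admits further examples. We also do not know whether the value-to-go on a polytope given by its vertices can be approximated to within $\delta R^2$ in time polynomial in the input size and $1/\delta$. Theorem 5.4 does not rule this out.

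## A Proofs

*Proof of Theorem 5.4.* Counting the perfect matchings of a bipartite graph is #P-hard [Val79]. Take such a graph, with vertices $1,\dots,2q$ and $k\ge2$ edges, and put $T=q+2$. If edge $i$ joins $j$ and $j'$, give it the weight

$$w_i=2\big((q+1)^j+(q+1)^{j'}\big),\qquad\text{and let}\qquad B_0=2\sum_{j=1}^{2q}(q+1)^j .$$

After halving, a sum of $q$ weights has no carries in base $q+1$. So a sequence of $q$ edges has total weight $B_0$ exactly when it lists a perfect matching.

**The game.** Let $f_i=e_i-\mathbf 1/k\in\mathbb R^k$ and $\varrho=\|f_i\|^2=1-1/k$. Fix $B\in\{B_0-1,B_0,B_0+1,B_0+2\}$. A large integer $\gamma$ and a small rational $\eta>0$ will be chosen below. For each edge $i$ and each *height* $z\in\{0,w_i\}$, take the point

$$\Big(\big(1+\eta\,\tfrac{2\gamma z-z^2}{2\varrho}\big)f_i,\ \sqrt\eta\,z\Big).$$

Its squared norm is $\varrho+2\eta\gamma z+O(\eta^2)$. Add the point $x^*=(0,-\sqrt\eta(\gamma+B))$, whose height is $-\gamma-B$. Finally, give each of these $2k+1$ points its own extra coordinate, equal to $\eta$.

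The Gram matrix of the points is rational and positive definite. Let it be $W^{-1}$. The Brier game for $W$ is then the Euclidean game on their convex hull. Take $x_1=x^*$. Throughout, the constants in $O(\cdot)$ are at most $2^{\mathrm{poly}(q,k)}$ and do not depend on $\eta$ or on the Adversary.

**Expansion in $\eta$.** By convexity, the distributions in (3) may be restricted to the vertices. Let $\mathbb E_t$ denote expectation given the outcomes before round $t$. Unrolling (3) and completing the square gives

$$U_1(x^*)=\max\ \alpha_1\|x^*\|^2+\sum_{t=2}^T\mathbb E\big(\alpha_t\|x_t\|^2-\|\mathbb E_tx_t-\alpha_ts_{t-1}\|^2\big),\tag{9}$$

where the maximum is over laws of vertex sequences $x_2,\dots,x_T$.

Let $f(x)=f_i$ if $x$ belongs to edge $i$, and let $f(x^*)=0$. Let $z_t$ be the height of $x_t$. Define

$$\Delta_t=\mathbb E_tf(x_t)-\alpha_t\sum_{j<t}f(x_j),\qquad\zeta_t=\mathbb E_tz_t,\qquad Y_t=\sum_{2\le j\le t}z_j-B,$$

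$$\mathcal D=\sum_{t\ge2}\big(\alpha_t\varrho\Pr(x_t=x^*)+\mathbb E\|\Delta_t\|^2\big),$$

$$G=\alpha_1(\gamma+B)^2+\sum_{t\ge2}\mathbb E\Big(2\gamma\alpha_t\zeta_t-\big(\zeta_t-\alpha_t(Y_{t-1}-\gamma)\big)^2\Big).$$

The objective in (9) equals

$$\varrho\Lambda_1-\mathcal D+\eta G+O(\eta\sqrt{\mathcal D}+\eta^2).$$

A law has $\mathcal D=0$ exactly when it avoids $x^*$ and picks edge $i$ in round $t$ with conditional probability

$$\pi_t(i)=\alpha_t\cdot\#\{\text{earlier uses of edge }i\}+\frac{1-(t-2)\alpha_t}{k}.$$

The heights are unrestricted. Let $G^*(B)$ be the maximum of $G$ over these laws.

Any law can be changed into one with $\mathcal D=0$. Draw the edge from $\pi_t$, and keep the conditional law of the height given the past and the edge, choosing it arbitrarily where it is undefined. On a history in which $x^*$ has not been repeated, the old and new conditional laws differ in total variation by $O(\|\Delta_t\|+\Pr_t(x_t=x^*))$. The same bound holds for the change in $\zeta_t$. Couple the two processes round by round. They disagree with probability $O(\sqrt{\mathcal D})$, and $G$ changes by $O(\sqrt{\mathcal D})$. Since $-\mathcal D+O(\eta\sqrt{\mathcal D})\le O(\eta^2)$, we obtain

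$$U_1(x^*)=\varrho\Lambda_1+\eta G^*(B)+O(\eta^2).\tag{10}$$

**The optimal heights.** Expanding the square in $G$ gives

$$G=\alpha_1(\gamma+B)^2-\gamma^2\sum_{t\ge2}\alpha_t^2+2\gamma\sum_{t\ge2}\alpha_t^2\,\mathbb EY_{t-1}-\sum_{t\ge2}\mathbb E(\zeta_t-\alpha_tY_{t-1})^2 .\tag{11}$$

When $\mathcal D=0$, the law of the edge sequence $i_2,\dots,i_T$ does not depend on the heights. Let $S_t=\sum_{2\le j\le t}w_{i_j}$, and let $\bar w$ be the average edge weight. The possible values of $\zeta_t$ form the interval from $0$ to

$$\alpha_tS_{t-1}+\big(1-(t-2)\alpha_t\big)\bar w .$$

This endpoint is at least $\alpha_tY_{t-1}$. The last height enters (11) only through its final square, whose smallest value is therefore $(-Y_{T-1})_+^2/T^2$. Substitute this value.

Let $\delta=\sum_{2\le t<T}\mathbb E(w_{i_t}-z_t)$, and compare with the choice $z_t=w_{i_t}$ for all $t<T$. The third term of (11) is smaller by at least $2\gamma\delta/T^2$. The fourth term changes by at most $C\delta$, where $C\le2^{\mathrm{poly}(q,k)}$ does not depend on $\gamma$. This is because all heights and all $|Y_t|$ are at most $T\max_iw_i+B_0+2$.

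Choose an integer $\gamma\ge T^2C$ with polynomially many bits. Then $\delta=0$ is optimal. For $t<T$ we get

$$\zeta_t-\alpha_tY_{t-1}=\big(1-(t-2)\alpha_t\big)\bar w+\alpha_tB,$$

which is deterministic and affine in $B$. Hence

$$G^*(B)=(\text{a quadratic in }B)-\frac1{T^2}\,\mathbb E(B-S_{T-1})_+^2 .$$

**Counting.** Take the third difference over the four values of $B$. The quadratic disappears. For an even integer $d$, the expression

$$(d+2)_+^2-3(d+1)_+^2+3d_+^2-(d-1)_+^2$$

is $1$ if $d=0$ and is $0$ otherwise. So the third difference of $G^*$ is $-T^{-2}\Pr(S_{T-1}=B_0)$. A perfect matching repeats no edge, and therefore

$$\Pr(S_{T-1}=B_0)=\#\{\text{perfect matchings}\}\cdot q!\prod_{t=2}^{T-1}\frac{1-(t-2)\alpha_t}{k}.$$

By (2), each factor in the product is at least $2/(Tk)$. The product can be computed to polynomially many bits from the recursion for $\alpha_t$. Now take $\eta=2^{-\mathrm{poly}(q,k)}$ small enough. By (10), four evaluations of the value-to-go to precision $\eta^2$ determine the number of perfect matchings. ∎
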